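# Price-Blind Recommendations and Monopoly Pricing: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a recommendation algorithm gains from seeing the price, in the single-seller model of Ichihashi and Smolin in which the buyer may purchase without a recommendation. The objective puts weight $\alpha$ on buyer surplus and $1-\alpha$ on total surplus. With a known cost, the worst-case ratio between the best price-contingent and the best price-blind algorithm is exactly $e^\alpha$. With a private cost from an arbitrary distribution, it is $(1+o(1))\sqrt{\ln(1/(1-\alpha))}$ as $\alpha\uparrow1$. For buyer surplus it is unbounded, and equals $(1+o(1))\sqrt{2n}$ with $n$ cost types. Regular cost distributions restore a constant bound.

## 1 Introduction

A shopping assistant can read the price before deciding what to tell the buyer. A quality score, however personalized, says the same thing at every price. In this paper, we determine how much this difference can be worth.

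Ichihashi and Smolin (2026), henceforth IS, show that an algorithm without transfers matches the optimal direct mechanism for buyer-aligned objectives. Their algorithm has two powers that the buyer-optimal signal of Roesler and Szentes (2017) lacks: it conditions on the price, and it can hide the product. To compare the two models, IS remove the second power and consider a single seller. They observe that, with a known cost, conditioning on the price lowers the seller's rent. They do not bound the resulting gain, and so leave open how much of it a simpler, price-blind algorithm could reproduce.

We answer this question in the same setting, with one seller and no gatekeeping. When the cost is known, seeing the price multiplies the objective by at most $e^\alpha$, and this constant is sharp.

Our main result is that private costs change the answer. Over arbitrary cost and value distributions, no price-blind algorithm secures a constant share of the attainable buyer surplus. With $n$ cost types, the worst-case ratio is $(1+o(1))\sqrt{2n}$. We also find the worst-case ratio, including its leading constant, as a function of the welfare weight and as a function of the dispersion of values. Price-contingent information and private costs are the two features that IS identify as separating their model from earlier work. Our result shows that the value of the first can be unbounded only in the presence of the second.

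The reason is that an algorithm without gatekeeping can punish a price only with bad news about the product, and bad news is limited. A price-contingent algorithm can use all of it at each price, whereas a price-blind algorithm must divide it among prices. This matters little if one cost type has to be disciplined and a great deal if many do.

The cost distributions behind the unbounded ratio violate the regularity assumption of IS. We show that they must: under that assumption, the ratio is at most $58$. Thus regularity, which IS note can be removed from their equivalence theorem by ironing, has a substantive role here. Under the same assumption, we also find the exact worst-case value of gatekeeping for every value distribution.

*Related literature.* Besides IS, the closest work is Roesler and Szentes (2017), who solve the buyer's price-blind problem for a known cost. Our known-cost construction uses their truncated Pareto signals. The example that shows its sharpness uses the calculation behind the constant $1/e$ in Condorelli and Szentes (2020). The seller's guarantee against price-contingent information is due to Libgober and Mu (2021) and reappears in IS as adversarial persuasion. Our contribution for a known cost is the sharp comparison between the two regimes.

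Liu, Bernhardt, and Câmara (2023) compare information chosen before and after the price, but their buyer pays for information and cannot commit to a price-contingent policy. Deng, Li, Tang, and Zhang (2026) introduce private costs into market segmentation and use demand curves that are piecewise equal-profit for different costs. Related curves appear in our proofs, although we design the buyer's information rather than the seller's. Two auxiliary lemmas use geometric partitions, a familiar device in approximate mechanism design (e.g., Deng, Mao, Sivan, and Wang, 2022). We know of no earlier bound on the ratio that we study under private costs.

## 2 Model

There is one buyer and one seller. The buyer's value $v\sim G$ and the seller's cost $c\sim F$ are independent and lie in $[0,1]$. We call $(F,G)$ a *market*. We assume that $G$ is nondegenerate. Unless stated otherwise, the distributions are otherwise arbitrary.

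A *price-contingent algorithm* maps the value and the price into a distribution over messages. It is *price-blind* if this distribution does not depend on the price. A price-contingent algorithm needs only the messages "buy" and "do not buy," as in IS. A price-blind algorithm may send any score.

**Timing.** The designer publicly commits to an algorithm. The seller learns $c$, but not $v$, and posts a price $p\ge0$. The buyer sees $p$ and the message, updates her belief about $v$ by Bayes' rule, and decides whether to purchase. She may purchase after any message. Trade yields $v-p$ to the buyer and $p-c$ to the seller. We use perfect Bayesian equilibrium.

**Objective.** Let $\mathrm{BS}$, $\mathrm{SS}$, and $\mathrm{TS}$ denote expected buyer, seller, and total surplus. For $\alpha\in[0,1]$, the objective is
$$\alpha\,\mathrm{BS}+(1-\alpha)\mathrm{TS}=\mathrm{BS}+(1-\alpha)\mathrm{SS}=\mathrm{TS}-\alpha\,\mathrm{SS}.$$
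Let $W^C_\alpha$ and $W^B_\alpha$ be its suprema over price-contingent and price-blind algorithms, respectively, and their equilibria. We study the *ratio* $W^C_\alpha/W^B_\alpha$ in markets with $W^C_\alpha>0$.

**Notation.** Let $\mu=\mathbb E[v]$ and
$$\phi(p)=\mathbb E(v-p)^+,\qquad \psi(p)=\mathbb E(p-v)^+,\qquad m=\phi(\mu)=\psi(\mu)>0.$$
Thus $m$ is half the mean absolute deviation of the value. Let $S(q)=\int_{1-q}^1G^{-1}(u)\,du$ be the value contained in the top $q$ quantiles. Let $\ell(q)=(\mu-S(q))/(1-q)$ be the mean of the remaining quantiles, extended continuously to $q=1$. The seller's profit against adversarial persuasion is
$$\underline\pi(c)=\max_{q\in[0,1]}q\,(\ell(q)-c).$$

## 3 Analysis

### 3.1 Known Seller Cost

**Proposition 1 (Known Cost).** *Suppose the cost is known to be $c$. For every $G$ and $\alpha\in[0,1]$,*
$$W^C_\alpha\le\phi(c)-\alpha\underline\pi(c)\le e^\alpha\,W^B_\alpha .$$
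*The supremum of the ratio over known-cost markets is exactly $e^\alpha$.*

*Proof.* See Appendix A.2. $\square$

A price-blind algorithm deters high prices by making demand unit-elastic, which destroys at most a share $1-e^{-\alpha}$ of the objective when bad news is plentiful. When bad news is scarce, the algorithm must leave the seller more profit. But scarcity also raises $\underline\pi(c)$, and so it limits the price-contingent algorithm as well.

### 3.2 General Case

With private costs, scarcity affects the two kinds of algorithm differently.

**Example 1 (Rare Defects).** Let $v=1$ with probability $1-\varepsilon$ and $v=0$ otherwise. Write $x=1-p$ for the discount and $y(x)$ for the probability that the buyer declines it.

A price-contingent algorithm can pool defective products with good ones until $x\,y(x)=\varepsilon$, and it can do so separately at each $x\ge\varepsilon$. A seller with $\omega=1-c>\varepsilon$ then maximizes $(\omega-x)(1-\varepsilon/x)$. She offers $x=\sqrt{\varepsilon\omega}$, and the buyer obtains $\sqrt{\varepsilon\omega}-\varepsilon$.

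Under a price-blind algorithm, posterior means must average to the prior mean, so $\int_0^1y(x)\,dx=\varepsilon$. The first algorithm is constrained by each rectangle under the curve $y$, and the second by the whole area. The curve $\min\{1,\varepsilon/x\}$ has area of order $\varepsilon\ln(1/\varepsilon)$, so a price-blind algorithm cannot generate it. $\lozenge$

The next lemma converts an area constraint of this kind into a price-blind algorithm, for any value distribution.

**Lemma 1 (Blind Implementation).** *Let $Y:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with*
$$\int_t^\infty Y(s)\,ds\le\psi(\mu-t)\quad\text{for all }t\ge0.\tag{1}$$
*There is a price-blind algorithm and an equilibrium in which the buyer obtains at least $x-m$ from type $c$ whenever $0\le x<\mu-c$ and*
$$Y(t)-Y(x)\ge\ln\frac{\mu-c-t}{\mu-c-x}\quad\text{for all }t\in[0,x].\tag{2}$$

*Proof.* See Appendix A.3. $\square$

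Let $n\le\infty$ be the number of points in the support of $F$, and define
$$N=\min\Big\{2n,\ \ln\frac1{1-\alpha},\ \frac12\ln\frac\mu m\Big\}.$$

**Theorem 1 (Square-Root Law).** *For every market and every $\alpha\in[0,1]$,*
$$W^C_\alpha\le\Big(\sqrt{N+9}+e\ln(N+9)+51\Big)W^B_\alpha.\tag{3}$$
*The leading term is sharp for each entry of $N$:*

1. *For $\alpha=1$, the supremum of the ratio over markets with at most $n$ cost types is at least $\sqrt{2n}$. Hence it is $(1+o(1))\sqrt{2n}$ as $n\to\infty$.*
2. *The supremum of the ratio over all markets is $(1+o(1))\sqrt{\ln\frac1{1-\alpha}}$ as $\alpha\uparrow1$.*
3. *For $\alpha=1$, the supremum of the ratio over markets with $m/\mu\ge\varepsilon$ is $(1+o(1))\sqrt{\frac12\ln\frac1\varepsilon}$ as $\varepsilon\downarrow0$.*

*Parts 2 and 3 remain true if $F$ is required to have a continuous positive density.*

*Proof.* See Appendices A.4 and A.5. $\square$

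The lower bounds use Example 1, with costs distributed so that every order of magnitude of $\omega$ contributes equally to buyer surplus. The bad news needed to induce a discount is quadratic in that discount. The Cauchy–Schwarz inequality then bounds the average discount under every price-blind algorithm.

For the upper bound, we take the curve of lost sales generated by a price-contingent algorithm and shrink both of its axes by a factor $\theta$. The slopes are preserved, so each seller offers roughly $\theta$ times her former discount or more. The area falls by $\theta^2$, and Lemma 1 applies once $\theta$ is about $1/\sqrt N$. Separate constructions handle the remaining cost types and account for the lower-order terms in (3), which we have not optimized.

Part 3 identifies the products for which seeing the price can multiply buyer surplus by a large factor. They are those about which the buyer is already almost certain.

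## 4 Economic Implications

### 4.1 Regular Costs

Call $F$ *regular* if it satisfies the assumptions of IS: it has a positive density $f$ on $(0,1)$, and $c+F(c)/f(c)$ is continuous and strictly increasing.

**Proposition 2 (Regular Costs).** *If $F$ is regular, then $W^C_\alpha\le58\,W^B_\alpha$ for every $G$ and $\alpha\in[0,1]$.*

*Proof.* See Appendix A.6. $\square$

The discount that persuasion can extract grows at most like the square root of the seller's margin $\mu-c$. Regularity makes large margins rare enough that, among costs below $\mu$, targeting the median type loses only a constant factor.

### 4.2 Gatekeeping and Direct Mechanisms

For regular $F$, let $\gamma_\alpha(c)=c+\alpha F(c)/f(c)$. The optimal direct mechanism trades when $v\ge\gamma_\alpha(c)$ and has value $W^*_\alpha=\mathbb E(v-\gamma_\alpha(c))^+$. An algorithm with gatekeeping attains this value (IS, Theorem 1 and Corollary 1). IS give a sufficient condition for gatekeeping to be unnecessary (their Proposition 10). We bound the loss without such a condition. Let $\kappa=\underline\pi(0)/\mu\in(0,1]$.

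**Proposition 3 (Value of Gatekeeping).** *For every $G$ and $\alpha\in[0,1]$, the infimum of $W^C_\alpha/W^*_\alpha$ over regular $F$ equals $1-\alpha\kappa$.*

*Proof.* See Appendix A.7. $\square$

For example, uniform values give $\kappa=1/4$, so persuasion alone secures three quarters of the optimal buyer surplus. By Propositions 2 and 3, the share of $W^*_\alpha$ that price-blind algorithms secure, in the worst case over regular $F$, lies between $(1-\alpha\kappa)/58$ and $1-\alpha\kappa$.

## 5 Conclusion

We measured the value of price-contingent recommendations against a single seller. This value is bounded when the cost is known or regular, and in general its worst case follows a square-root law. Two questions remain open: the exact constant for regular costs, and the corresponding bounds when sellers compete.

## References

Blackwell, D. (1953): "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24, 265–272.

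Condorelli, D., and B. Szentes (2020): "Information Design in the Holdup Problem," *Journal of Political Economy*, 128, 681–709.

Deng, Y., Y. Li, W. Tang, and H. Zhang (2026): "The Limits of Price Discrimination with a Bayesian Seller," arXiv:2607.12615.

Deng, Y., J. Mao, B. Sivan, and K. Wang (2022): "Approximately Efficient Bilateral Trade," *Proceedings of STOC*.

Gentzkow, M., and E. Kamenica (2016): "A Rothschild–Stiglitz Approach to Bayesian Persuasion," *American Economic Review*, 106(5), 597–601.

Ichihashi, S., and A. Smolin (2026): "Algorithmic Recommendations and Strategic Pricing," arXiv:2309.12122, version of August 2026.

Libgober, J., and X. Mu (2021): "Informational Robustness in Intertemporal Pricing," *Review of Economic Studies*, 88, 1224–1252.

Liu, T., D. Bernhardt, and O. Câmara (2023): "Extracting Surplus by Walking Away from Acquiring Information," working paper.

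Myerson, R. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6, 58–73.

Roesler, A.-K., and B. Szentes (2017): "Buyer-Optimal Learning and Monopoly Pricing," *American Economic Review*, 107, 2072–2080.

## A Proofs

### A.1 Preliminaries

*Price-blind algorithms.* A random variable $Z$ is distributed as the posterior mean under some signal if and only if $\mathbb EZ=\mu$ and $\mathbb E(Z-p)^+\le\phi(p)$ for all real $p$ (Blackwell, 1953; Gentzkow and Kamenica, 2016). We call such a $Z$ *feasible*. Given $\mathbb EZ=\mu$, the inequalities are equivalent to $\mathbb E(p-Z)^+\le\psi(p)$ for all $p$. They are also equivalent to the integrated upper quantile function of $Z$ lying below $S$.

Let $D(p)=\Pr(Z\ge p)$. By upper semicontinuity, $(p-c)D(p)$ has a smallest maximizer $p_Z(c)$ on $[c,1]$. Our constructions use the equilibrium in which type $c$ posts $p_Z(c)$ and the buyer purchases when indifferent. The buyer then obtains
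$$b_Z(c)=\mathbb E(Z-p_Z(c))^+\ge\mu-p_Z(c).$$
If $c<c'$ and $p_Z(c')<p_Z(c)$, adding the two optimality conditions gives $D(p_Z(c))>D(p_Z(c'))$, which is impossible. Hence $p_Z$ is nondecreasing and $b_Z$ is nonincreasing.

In any other equilibrium, the seller can approach $\max_p(p-c)D(p)$ by undercutting. If this maximum is positive, each of her prices therefore attains it and is at least $p_Z(c)$.

*Price-contingent algorithms.* Fix an algorithm and an equilibrium. Let $d(p)$ be the purchase probability at price $p$, let $\beta(p)$ be the buyer's payoff, and let $U(c)=\sup_p(p-c)d(p)$.

The expected value conditional on not purchasing is at most $p$. This has two consequences. First, $d(p)<1$ implies $\ell(d(p))\le p$. Because $\ell$ is nonincreasing, every price below $\ell(q)$ sells with probability at least $q$, and so $U\ge\underline\pi$. Second,
$$(z-p)(1-d(p))\le\mathbb E[(z-v)\mathbf 1\{\text{no purchase}\}]\le\psi(z)\quad\text{for }z>p.\tag{4}$$

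If $p$ is optimal for type $c$, then
$$\beta(p)\le\phi(c)-U(c)\qquad\text{and}\qquad\beta(p)\le\phi(p)\le(\mu-p)^++m.\tag{5}$$

For $c\le\mu$, write $w=\mu-c$ and $L=L(c)=w-U(c)$. Because $\phi(c)=w+\psi(c)$, the first bound in (5) gives $\beta(p)\le L+m$. Moreover,
$$L\le t+2\sqrt{w\,\psi(\mu-t)}\quad\text{for all }t\ge0.\tag{6}$$
To see this, suppose $t<L$ and let $s=(L+t)/2<w$. The seller can post $\mu-s$, so (4) with $z=\mu-t$ gives $L\le s+w\psi(\mu-t)/(s-t)$. Since $L-s=s-t=(L-t)/2$, this is (6).

### A.2 Proof of Proposition 1

The first inequality follows from $\mathrm{TS}\le\phi(c)$ and $U\ge\underline\pi$. For the second, assume $\Phi=\phi(c)>0$. Let $S_c(q)=S(q)-cq$ and $q^*=\Pr(v>c)$. The function $S_c$ is concave, with $S_c(0)=0$, $S_c(q^*)=\Phi$, and $S_c(1)=\mu-c\le\Phi$. For $\pi\in(0,\Phi]$, define the continuous function
$$C(\pi)=\min_{0<q\le q^*}\{S_c(q)-\pi\ln q\}.$$
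Because $S_c(q)\ge\Phi q/q^*$ on $[0,q^*]$,
$$C(\pi)+\pi\ln q^*\ge\min_{0<s\le1}\{\Phi s-\pi\ln s\}=\pi+\pi\ln(\Phi/\pi).\tag{7}$$
In particular, $C(\Phi)\ge\mu-c$. Let $\pi$ be the smallest number in $[e^{-\alpha}\Phi,\Phi]$ with $C(\pi)\ge\mu-c$.

**Step 1 (Construction).** Let $q_1=e^{1-C(\pi)/\pi}$, so that $q_1\le q^*$ by (7). Consider the function that equals $C(\pi)+\pi\ln q$ on $[q_1,q^*]$ and is joined linearly to $(0,0)$ and to $(1,\mu-c)$. If $q^*=1$, then $C(\pi)=\mu-c$ and the last piece is absent.

This function lies below $S_c$. It is concave, because its first slope is $\pi/q_1$ and its last slope is at most $\pi\ln(1/q^*)/(1-q^*)\le\pi/q^*$. It is therefore the integrated upper quantile function of $Z-c$ for a feasible $Z$.

The price $c+\pi/q^*$ earns at least $\pi$, and no higher price earns more than $\pi$. Thus $p_Z(c)\le c+\pi/q^*$, and (7) gives $b_Z(c)\ge\pi\ln(\Phi/\pi)$. With $x=\pi/\Phi$, the objective is at least $\Phi\,h(x)$, where
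$$h(x)=x\ln(1/x)+(1-\alpha)x.$$
If $x=e^{-\alpha}$, then $h(x)=e^{-\alpha}$ and we are done.

**Step 2 (Scarce bad news).** Suppose $x>e^{-\alpha}$, and take $\pi'\in[e^{-\alpha}\Phi,\pi)$. Let $q=e^{-t}$ attain $C(\pi')$. Then
$$S_c(q)+\pi't<\mu-c\le\Phi,$$
so $q<q^*$. The first-order condition and concavity give $S_c(q)\ge qS_c'(q+)\ge\pi'$. Hence $t\le\Phi/\pi'-1$, and
$$\underline\pi(c)\ge q\,\frac{\mu-c-S_c(q)}{1-q}\ge\frac{\pi't}{e^t-1}\ge\pi'\Big(1-\frac t2\Big)\ge\frac{3\pi'-\Phi}2.$$
Letting $\pi'\uparrow\pi$ yields
$$\Phi-\alpha\underline\pi(c)\le\Phi\big[1-\alpha+\tfrac32\alpha(1-x)\big].$$
It remains to show that $h(x)$ is at least $e^{-\alpha}$ times the bracket on $[e^{-\alpha},1]$. Since $h$ is concave, it suffices to check the endpoints. The case $x=1$ is immediate, and the case $x=e^{-\alpha}$ follows from $1-e^{-\alpha}<2/3$.

**Step 3 (Sharpness).** Let $v\in\{0,1\}$ with equal probabilities, and let $c\in(1/2,1)$. Revealing $v$ at prices up to $c$ and nothing at higher prices yields $W^C_\alpha=(1-c)/2$.

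Consider a price-blind equilibrium with profit $\pi$, and let $K=(1-c)/(2c)$. For $p>c$, Markov's inequality and seller optimality give $\Pr(Z>p)\le\min\{1/(2c),\pi/(p-c)\}$. Integrating, $\pi\le\mathrm{TS}\le K$ and $\mathrm{TS}\le\pi+\pi\ln(K/\pi)$. Maximizing over $\pi$ gives $\mathrm{TS}-\alpha\pi\le e^{-\alpha}K$. The ratio is thus at least $c\,e^\alpha$. Let $c\uparrow1$. $\square$

*A consequence for arbitrary $F$.* Write $B=W^B_1$ and $\Delta=\phi-\underline\pi$. Steps 1 and 2 with $\alpha=1$, together with the monotonicity of $b_Z$, give $F(c)\Delta(c)\le eB$ for every $c$. Apply this at $c=\mu$, where $\Delta=m$, and at the largest $c$ with $\Delta(c)\ge x$, if there is one. We obtain
$$mF(\mu)\le eB,\qquad\Pr(\Delta(c)\ge x)\le eB/x\quad\text{for all }x>0.\tag{8}$$

### A.3 Proof of Lemma 1

Let $T\ge0$ have distribution function $e^{-Y(t)}$. By (1),
$$\mathbb E(T-t)^+=\int_t^\infty(1-e^{-Y(s)})\,ds\le\psi(\mu-t)\quad\text{for }t\ge0.$$
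In particular, $\mathbb ET\le m$. Hence there is $\bar z\in[\mu,\mu+m]$ such that $Z=\min\{\mu+m-T,\bar z\}$ has mean $\mu$.

For $p\le\bar z$, we have $\mathbb E(p-Z)^+\le\psi(p-m)\le\psi(p)$. For $p>\bar z$, we have $\mathbb E(p-Z)^+=p-\mu\le\psi(p)$. Thus $Z$ is feasible.

Let $(c,x)$ satisfy (2). We may assume $x>m$. The price $\mu+m-x$ earns $(w+m-x)e^{-Y(x)}$. A higher price $\mu+m-t$, with $t\in[0,x)$, earns at most $(w+m-t)e^{-Y(t)}$. This is no larger, by (2) and
$$\frac{w+m-t}{w+m-x}\le\frac{w-t}{w-x}.$$
Prices above $\mu+m$ never sell. Hence $p_Z(c)\le\mu+m-x$ and $b_Z(c)\ge x-m$. $\square$

### A.4 Proof of Theorem 1: Lower Bounds

Take $G$ from Example 1, so that $m/\mu=\varepsilon$, and index types by $\omega=1-c$. Fix $\eta\in(0,1)$ and let $\omega_1=\varepsilon/\eta^2<1$.

**Step 1 (A constraint on every price-blind algorithm).** Let $Z$ be feasible, and let $H$ be the distribution function of $T=1-Z$. Then $T\ge0$ and $\mathbb ET=\varepsilon$. Write $x(\omega)=1-p_Z(1-\omega)$, which is nondecreasing.

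By Markov's inequality, type $\omega\ge\omega_1$ earns at least $(\sqrt\omega-\sqrt\varepsilon)^2\ge(1-\eta)^2\omega$ from the discount $\sqrt{\varepsilon\omega}$. Therefore $H(x(\omega))\ge(1-\eta)^2$, and in every equilibrium the buyer obtains at most $x(\omega)$ from this type. For $0\le t\le x=x(\omega)$, the inequality $(\omega-t)H(t)\le(\omega-x)H(x)$ implies
$$H(x)-H(t)\ge(1-\eta)^2\,\frac{x-t}\omega.$$

Take any $\omega_1<\dots<\omega_k\le1$, and set $x_i=x(\omega_i)$ and $x_0=0$. Then
$$\begin{aligned}\mathbb E[T\,\mathbf 1\{x_{i-1}<T\le x_i\}]&=x_{i-1}\big(H(x_i)-H(x_{i-1})\big)+\int_{x_{i-1}}^{x_i}\big(H(x_i)-H(t)\big)\,dt\\&\ge(1-\eta)^2\,\frac{x_i^2-x_{i-1}^2}{2\omega_i}.\end{aligned}$$
Summing over $i$, with $1/\omega_{k+1}=0$, gives
$$\sum_{i=1}^kx_i^2\Big(\frac1{\omega_i}-\frac1{\omega_{i+1}}\Big)\le\frac{2\varepsilon}{(1-\eta)^2}.\tag{9}$$
By refining the partition, we obtain the same bound for $\int_{\omega_1}^1x(\omega)^2\omega^{-2}\,d\omega$.

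**Step 2 (Parts 2 and 3).** Let $\omega$ have density $K\max\{\omega,\omega_1\}^{-3/2}$ on $[0,1]$, where $K$ is the normalizing constant. Let $A=\ln(1/\omega_1)$.

Consider the algorithm that recommends only good products, with total probability $(1-\varepsilon/x)^+$ at a discount $x>0$ and zero otherwise. The buyer is willing to follow both messages. Types $\omega\le\varepsilon$ do not trade, and the others behave as in Example 1. Hence
$$W^C_\alpha\ge K\int_{\omega_1}^1(\sqrt{\varepsilon\omega}-\varepsilon)\,\omega^{-3/2}\,d\omega\ge(1-\eta)K\sqrt\varepsilon\,A.$$

Now take any price-blind equilibrium. By Step 1 and the Cauchy–Schwarz inequality, types above $\omega_1$ contribute at most
$$K\int_{\omega_1}^1\frac{x(\omega)}\omega\,\omega^{-1/2}\,d\omega\le\frac{K\sqrt{2\varepsilon A}}{1-\eta}$$
to buyer surplus. Types below $\omega_1$ have probability $K\omega_1^{-1/2}$ and contribute at most $K\sqrt{\omega_1}=K\sqrt\varepsilon/\eta$. Also, $\mathrm{SS}\le\mathbb E\omega\le2K$. Thus, whenever $1-\alpha\le\sqrt\varepsilon$,
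$$\frac{W^C_\alpha}{W^B_\alpha}\ge\frac{(1-\eta)A}{\sqrt{2A}/(1-\eta)+1/\eta+2}.$$
As $\varepsilon\downarrow0$, the right side is asymptotic to $(1-\eta)^2\sqrt{\frac12\ln(1/\varepsilon)}$. Take $\varepsilon=(1-\alpha)^2$ for Part 2 and $\alpha=1$ for Part 3. Since $\eta$ is arbitrary, both lower bounds follow.

**Step 3 (Part 1).** Proposition 1 covers $n=1$. For $n\ge2$ and $r>1$, let type $\omega_i=r^{2(i-n)}$ have probability $K\omega_i^{-1/2}$, for $i=1,\dots,n$, where $K$ again normalizes. Set $\varepsilon=\eta^2\omega_1$.

Let $u(\omega)=(\sqrt\omega-\sqrt\varepsilon)^2$, which is strictly convex. The line through its graph at $\omega_i$ and $r^2\omega_i$ is $\omega\mapsto(\omega-\xi_i)q_i$, where
$$q_i=1-\frac2{1+r}\sqrt{\frac\varepsilon{\omega_i}},\qquad\xi_iq_i=\frac{2r}{1+r}\sqrt{\varepsilon\omega_i}-\varepsilon.$$
We have $0<\xi_i<\omega_i$. Consecutive lines meet at a positive height and have increasing slopes, so $\xi_i$ is strictly increasing in $i$.

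Modify the algorithm of Step 2 so that, at the discount $\xi_i$, it recommends good products with total probability $q_i$. This is possible because $\sqrt\varepsilon\le1/r$ implies $q_i\le1-\varepsilon$. The buyer is willing to decline when not recommended if $\xi_i(1-q_i)\le\varepsilon$, which holds because
$$\xi_iq_i(1-q_i)=\frac{4r}{(1+r)^2}\,\varepsilon-\varepsilon(1-q_i)\le\varepsilon q_i.$$

Type $\omega_i$ earns $u(\omega_i)$ from $\xi_i$. By convexity, she earns no more from any $\xi_j$, and unmodified discounts also yield at most $u(\omega_i)$. Thus
$$W^C_1\ge K\sum_i\frac{\xi_iq_i}{\sqrt{\omega_i}}\ge(1-\eta)\frac{2r}{1+r}\,Kn\sqrt\varepsilon.$$
By (9) and the Cauchy–Schwarz inequality, buyer surplus in any price-blind equilibrium is at most
$$K\sum_i\frac{x_i}{\sqrt{\omega_i}}\le\frac{K\sqrt{2n\varepsilon}}{(1-\eta)\sqrt{1-r^{-2}}}.$$
The ratio is therefore at least $(1-\eta)^2\sqrt{2n(r-1)/(r+1)}$. Let $r\to\infty$ and $\eta\downarrow0$. $\square$

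### A.5 Proof of Theorem 1: Upper Bound

Write $W=W^B_\alpha$, and note that $B\le W$. We first bound seller surplus and the buyer's payoff from high-cost types.

**Lemma 2.** *Some price-blind algorithm gives every type $c$ a profit of at least $\phi(c)/8$. Hence $(1-\alpha)\mathbb E\phi(c)\le8W$.*

*Proof.* Define $t_k$ by $\phi(t_k)=2^{-k}\mu$ for $k\ge0$. Then $t_0=0$, and $t_k$ increases to the highest value $\bar v$ in the support of $G$. Reveal which of the sets $[t_k,t_{k+1})$ and $\{\bar v\}$ contains $v$.

For $c<\bar v$, take the smallest $k$ with $t_k\ge c$. Then
$$\frac{\phi(c)}4\le\phi(t_k)-\phi(t_{k+1})=\mathbb E[(v-t_k)\mathbf 1\{t_k\le v<t_{k+1}\}]+(t_{k+1}-t_k)\Pr(v\ge t_{k+1}).$$
The seller earns at least the first term by charging the mean of the cell $[t_k,t_{k+1})$. She earns at least the second by charging $t_{k+1}$. $\square$

**Lemma 3.** *In any price-contingent equilibrium, types $c>\mu$ contribute at most $25B$ to buyer surplus.*

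*Proof.* Let $F_+(y)=\Pr(\mu<c\le y)$ and $\Pi(v)=\max_{y\in[\mu,1]}(v-y)F_+(y)$. The maximum exists because $F_+$ is nondecreasing and right-continuous. The function $\Pi$ is continuous and nondecreasing, with $\Pi(\mu)=0$.

*A posted-price bound.* This step is standard (Myerson, 1981). Let $R(q)=\min_{y\in[0,1]}\{U(y)+yq\}$. This function is concave, with $R(0)=0$ and slope in $[0,1]$. Suppose $p$ is optimal for $c$, and let $q=d(p)$. Then $R(q)=pq$, and $c$ is a supergradient of $R$ at $q$. Hence
$$\beta(p)\le S(q)-R(q)\le\int_0^1\big(S'(u)-R'(u)\big)^+\,\mathbf 1\{c\le R'(u)\}\,du.$$
Taking expectations over $c>\mu$ shows that these types contribute at most $\mathbb E\Pi(v)$. Assume that this quantity is positive.

*A partition of values.* Fix a small $\delta>0$ and choose $v_1$ with $\Pi(v_1)=\delta$. Given $v_k$, let $y_k$ attain $\Pi(v_k)$, and set $f_k=F_+(y_k)$ and $\lambda_k(v)=f_k(v-y_k)$. Let $v_{k+1}$ be the first point of $(v_k,1]$ at which $\Pi=3\lambda_k$, and stop if there is none.

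On $[v_k,v_{k+1})$ we have $\lambda_{k+1}\le\Pi<3\lambda_k$, with equality at $v_{k+1}$. Thus $f_{k+1}>3f_k$, so the process stops, and
$$\lambda_{k+1}\ge3\lambda_k\quad\text{on }[v_{k+1},1].\tag{10}$$

Let $g_k$ and $z_k$ be the probability and the mean of the cell $[v_k,v_{k+1})$. The last cell extends to and includes $1$, and we set $z_k=v_k$ if $g_k=0$. With $a_k=g_k\lambda_k(z_k)$, we have $\mathbb E\Pi(v)\le\delta+3\sum_ka_k$. Therefore either the odd or the even indices form a set $I$ with
$$\sum_{k\in I}a_k\ge\frac{\mathbb E\Pi(v)-\delta}6.$$

For $k\in I$, define
$$p_k=y_k+\frac{z_k-y_k}e,\qquad\tau_k=\sum_{l\in I,\ l>k}g_l(z_l-y_k),\qquad\pi_k=g_k(p_k-y_k)-\tau_k.$$
By (10), $g_l\lambda_k(z_l)\le3^{k-l}a_l$ for $l>k$. Summing gives $\sum_If_k\tau_k\le\frac18\sum_Ia_k$. For $l\le k-2$, we have $z_l<v_{k-1}$, and so
$$\lambda_k(z_l)\le\Pi(v_{k-1})=\lambda_{k-1}(v_{k-1})\le\lambda_{k-1}(z_k)\le\lambda_k(z_k)/3.$$
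Because $e<3$, it follows that $z_l<p_k$.

*The algorithm.* For each $k\in I$ with $\pi_k>0$, let $\nu_k$ be the measure of mass $g_k$ on $[p_k,z_k]$ with
$$\nu_k([p,z_k])=\frac{\pi_k}{p-y_k}\quad\text{for }p\in(p_k,z_k].$$
Their sum $\nu$ is supported above $\mu$ and has mass less than one. By Jensen's inequality, $\int(z-p)^+d\nu\le\sum_kg_k(z_k-p)^+\le\phi(p)$ for all $p$.

Place the remaining mass at the point $z_0\le\mu$ that makes the mean equal to $\mu$. The resulting $Z$ is feasible: the preceding inequality covers $p\ge z_0$, and $\mathbb E(Z-p)^+=\mu-p\le\phi(p)$ for $p<z_0$.

If $\pi_k>0$, type $y_k$ earns at least $\pi_k+\tau_k$ at the price $p_k$. At a higher price, she earns nothing from $z_0$ or from lower cells, at most $\pi_k$ from cell $k$, and at most $\tau_k$ from higher cells. Hence every type $c\le y_k$ charges at most $p_k$. Since $\int(z-p_k)\,d\nu_k=\pi_k$,
$$B\ge\sum_{k\in I}f_k\pi_k^+\ge\Big(\frac1e-\frac18\Big)\sum_{k\in I}a_k\ge\frac{\mathbb E\Pi(v)-\delta}{25}.$$
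Let $\delta\downarrow0$. $\square$

We now prove (3). Fix a price-contingent equilibrium and let $M=4(N+9)$. Divide the types $c\le\mu$ in the support of $F$ into three sets:
$$\mathcal C_1=\{L<Mm\},\qquad\mathcal C_2=\{L\ge Mm,\ (1-\alpha)L>4m\},\qquad\mathcal C_3=\{L\ge Mm,\ (1-\alpha)L\le4m\}.$$
By (5), the buyer obtains at most $L^++m$ from a type in $\mathcal C_1\cup\mathcal C_2$. She obtains at most $x^++m$ from a type in $\mathcal C_3$ who posts $\mu-x$. By (8), the terms $m$ contribute at most $eB$ in total.

**Step 1 (The sets $\mathcal C_1$ and $\mathcal C_2$).** Because $L\le\Delta$, (8) gives
$$\mathbb E[L^+\mathbf 1_{\mathcal C_1}]\le mF(\mu)+\int_m^{Mm}\frac{eB}x\,dx\le eB(1+\ln M).$$
Inequality (6) with $t=0$ gives
$$L^2\le4wm\quad\text{whenever }L>0.\tag{11}$$
On $\mathcal C_2$, this implies $L\le(1-\alpha)w\le(1-\alpha)\phi(c)$. By Lemma 2, $\mathbb E[L\mathbf 1_{\mathcal C_2}]\le8W$.

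**Step 2 (The area generated by $\mathcal C_3$).** Suppose $\mathcal C_3$ is nonempty. On this set, (11) gives $w\ge(N+9)L$, so $U(c)\ge\frac{N+8}{N+9}w$ is bounded away from zero. Also, $L\le4me^{N'}$, where $N'=\min\{\ln\frac1{1-\alpha},\frac12\ln\frac\mu m\}$. Define
$$Y_0(s)=\sup_{c\in\mathcal C_3}\ln\Big(1+\frac{(L(c)-s)^+}{U(c)}\Big).$$
This function is nonnegative, nonincreasing, and Lipschitz.

Fix $t\ge0$. For $s\ge2t$, inequality (6) gives
$$Y_0(s)\le\frac{N+9}{N+8}\,\psi(\mu-t)\sup_{c\in\mathcal C_3}k_c(s),$$
where $k_c(s)=4(L-s)/(L-t)^2$ if $s<L$, and $k_c(s)=0$ otherwise. We bound $\int_{2t}^\infty\sup_ck_c(s)\,ds$ in two ways.

First, each $k_c$ integrates to at most $2$, so the integral is at most $2n$.

Second, for $2t\le s<L$ we have both $k_c(s)\le4/(L-t)\le8/(Mm)$ and $k_c(s)\le1/(s-t)$. Let $s_0=\max\{2t,Mm\}$, so that $s_0-t\ge Mm/2$. The integral below $s_0$ is at most $8$. The integral above $s_0$ is at most $\big(\ln(8e^{N'}/M)\big)^+\le N'$.

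Since $\min\{2n,N'+8\}\le N+8$,
$$\int_{2t}^\infty Y_0(s)\,ds\le(N+9)\,\psi(\mu-t).$$
Set $\theta=(N+9)^{-1/2}\le1/3$ and $Y(s)=\theta\,Y_0(s/\theta)$. Then $\int_t^\infty Y=\theta^2\int_{t/\theta}^\infty Y_0$, so $Y$ satisfies (1). Let $Z$ be given by Lemma 1.

**Step 3 (Discounts survive the shrinking).** Let $c\in\mathcal C_3$ post $\mu-x$ with $x>0$. Then $U(c)=(w-x)d(\mu-x)>0$, so $x<w$. Every other type can post the same price, which implies $Y_0(x)\le-\ln d(\mu-x)$. For $s\in[0,x]$, we also have $Y_0(s)\ge\ln((w-s)/U(c))$. Hence
$$Y(\theta s)-Y(\theta x)\ge\theta\int_s^x\frac{du}{w-u}\ge\int_s^x\frac{\theta\,du}{w-\theta u}=\ln\frac{w-\theta s}{w-\theta x}.$$
Thus $(c,\theta x)$ satisfies (2), and $b_Z(c)\ge\theta x-m$. By (8), $m\Pr(\mathcal C_3)\le eB/M$. Therefore
$$\mathbb E[x^+\mathbf 1_{\mathcal C_3}]\le\frac{B+m\Pr(\mathcal C_3)}\theta\le\Big(\sqrt{N+9}+\frac14\Big)B.$$

**Step 4 (Summation).** By Lemma 2, $(1-\alpha)\mathrm{SS}\le8W$. Adding Lemma 3 and the preceding bounds, the objective is at most
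$$\Big(25+e+e(1+\ln M)+8+\sqrt{N+9}+\tfrac14+8\Big)W.$$
Since $\ln M=\ln4+\ln(N+9)$ and $41.25+2e+e\ln4<51$, inequality (3) follows. Its coefficient is increasing in $N$ and asymptotic to $\sqrt N$, so it matches the lower bounds of Appendix A.4. $\square$

### A.6 Proof of Proposition 2

Fix a price-contingent equilibrium. Let $u_0=F(\mu)$, $c_0=F^{-1}(u_0/2)$, and $w_0=\mu-c_0$. By regularity, $u\mapsto u(\mu-F^{-1}(u))$ is concave and nonnegative on $[0,u_0]$. It is therefore at most twice its value at the midpoint. Hence the type at quantile $u\le u_0$ has $w\le w_0u_0/u$.

Let $\Lambda=\min_{t\ge0}\{t+2\sqrt{w_0\psi(\mu-t)}\}$. By (6), that type has $L\le\Lambda\sqrt{u_0/u}$. Integrating over $u$,
$$\mathbb E[L^+\mathbf 1\{c\le\mu\}]\le2u_0\Lambda.$$

We claim that $u_0\Lambda\le4eB$. If $\Lambda>w_0$, then $\Lambda\le2\sqrt{w_0m}$ implies $\Lambda<4m$, and the claim follows from (8).

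If $\Lambda\le w_0$, let $x=\Lambda/2$ and $Y(t)=\ln\big(1+(x-t)^+/(w_0-x)\big)$. Then
$$\int_t^\infty Y(s)\,ds\le\frac{((x-t)^+)^2}{w_0}\le\frac{((\Lambda-t)^+)^2}{4w_0}\le\psi(\mu-t),$$
and $(c_0,x)$ satisfies (2) with equality. Lemma 1 and the monotonicity of $b_Z$ give $B\ge\frac{u_0}2(\Lambda/2-m)$. By (8), $u_0\Lambda\le(4+2e)B\le4eB$.

Types $c\le\mu$ thus contribute at most $8eB+mF(\mu)\le9eB$ to buyer surplus. By Lemmas 2 and 3, the objective is at most $(9e+25+8)W\le58W$. $\square$

### A.7 Proof of Proposition 3

Let $Q^*(c)=\Pr(v\ge\gamma_\alpha(c))$ and $Q^0(c)=\Pr(v\ge c)$. Define
$$Q=(1-\kappa)Q^*+\kappa Q^0,\qquad U(c)=\int_c^1Q(y)\,dy.$$
The function $\underline\pi$ is convex and vanishes on $[\mu,1]$. Therefore
$$\underline\pi(c)\le\kappa(\mu-c)^+\le\kappa\phi(c)\le U(c).\tag{12}$$
Because $\gamma_\alpha$ is increasing and $\gamma_\alpha(y)\ge y$, we have $\int_c^1Q^*\le S(Q^*(c))-cQ^*(c)$. The same relation holds with equality for $Q^0$. By concavity of $S$,
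$$U(c)\le S(Q(c))-cQ(c).\tag{13}$$

*The algorithm.* Let each type $c<\bar v$ post $p(c)=c+U(c)/Q(c)$, and let the other types post $2$. Since $Q$ is nonincreasing, $(p(c')-c)Q(c')\le U(c)$ for all $c$ and all $c'<\bar v$. Markups are positive, so types that share a price $p(c)$ also share $Q$.

At $p(c)$, recommend the top $Q(c)$ quantiles of value. The buyer is willing to purchase when recommended, by (13). She is willing to decline otherwise, because (12) gives $Q(c)(p(c)-c)\ge Q(c)(\ell(Q(c))-c)$.

At any other price $p\ge\mu$, never recommend. At any other price $p<\mu$, recommend the top $q$ quantiles, where $q$ is the largest number with $\ell(q)\ge p$. The buyer is willing to obey, and type $c$ earns at most $\underline\pi(c)\le U(c)$. The strategies thus form an equilibrium.

*Its value.* By concavity of $S$ and $\mathbb E\phi(c)\ge W^*_\alpha$,
$$\mathbb E[S(Q)-cQ-\alpha U]\ge(1-\kappa)W^*_\alpha+\kappa(1-\alpha)\mathbb E\phi(c)\ge(1-\alpha\kappa)W^*_\alpha.$$

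*Sharpness.* Take the regular distribution $F(c)=c^a$ and let $a\downarrow0$. Both $c$ and $\gamma_\alpha(c)=(1+\alpha/a)c$ converge to zero in probability. Hence $W^*_\alpha\to\mu$, while
$$W^C_\alpha\le\mathbb E[\phi(c)-\alpha\underline\pi(c)]\to(1-\alpha\kappa)\mu.\qquad\square$$
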